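# Tuning the Noise in Smoothed Analysis: Extremes of the Smallest Singular Value and Condition Number of Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed analysis studies a perturbed matrix at a noise level fixed in advance. We ask how much is gained by choosing the level afterwards. Let $H$ be a real $N\times N$ matrix with independent, centered, unit-variance entries of sub-exponential decay, and let $G_1,\dots,G_k$ be independent standard Gaussian matrices. Fix $0<\varepsilon<1/2$ and $\Lambda>0$. For every $1\le k=o(N^2)$, the least condition number of $H+\sum_i\lambda_iG_i$ over $N^{-1/2+\varepsilon}\le|\lambda|\le\Lambda$ is $(2+o(1))N/\sqrt{k\log(N/\sqrt k)}$ in probability.

For $k=1$ and positive $\lambda$ in this range, we also prove that the optimum has Gumbel fluctuations with explicit constants. The main tool is a non-asymptotic decorrelation inequality for the smallest singular values of two correlated real square Gaussian matrices.

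## 1. Introduction

Gaussian noise is a standard remedy for ill-conditioning. Sankar, Spielman and Teng [SST06] showed that it makes every square matrix quantitatively invertible. Hu, Song and Wu [HSW26] recently found the expected smallest singular value of any such perturbation, up to constants.

For a random input $H$, however, noise of a prescribed size does not improve the condition number. The rescaled smallest singular value already follows Edelman's law [Ede88, TV10, CL19], and Wang [Wan22] gave a quantitative Gaussian approximation for $H+\lambda G$ at each $\lambda\ge N^{-1/2+\varepsilon}$. Dereziński, Mahoney, Meyer and Musco [DMMM26] showed that a Gaussian matrix stays ill-conditioned under any small perturbation independent of it. They contrast this with perturbations adapted to the input.

We study a limited form of adaptivity: the noise matrices are drawn at random, and only their amplitudes are tuned. *How well conditioned is the best matrix on the path $H+\lambda G$, and what is gained from $k$ noise directions?*

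### 1.1 Overview and contributions

We give a limit law for one direction and the sharp leading asymptotics for all $k=o(N^2)$. Both are universal in the distribution of $H$. We know of no earlier result on these optima, even for Gaussian $H$.

The optimum is governed by rare events, of probability roughly $(N/\sqrt k)^{-k/2}$. Their joint probabilities at different noise levels must be controlled with small *relative* error. An approximation at a single $\lambda$ does not provide this.

The closest work on joint behavior is by Cipolloni, Erdős and Schröder [CES23]. They proved asymptotic independence of the small singular values at different scalar shifts of an i.i.d. matrix, with polynomial additive errors. We borrow their idea of deducing independence from near-orthogonality of singular vectors. The closest optimization problem is average-case matrix discrepancy, where Maillard [Mai24] uses the second moment method to minimize the norm of a signed sum of order $N^2$ Gaussian matrices.

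### 1.2 Model and main results

Let $H$ be $N\times N$ with independent real entries such that, for a fixed $\vartheta>0$,
$$\mathbb EH_{ij}=0,\qquad \mathbb EH_{ij}^2=1,\qquad \mathbb P(|H_{ij}|>u)\le\vartheta^{-1}e^{-u^\vartheta}\quad(u>1).\tag{1}$$
A *Gaussian matrix* has i.i.d. real $\mathcal N(0,1)$ entries. Let $G_0,G_1,\dots$ be independent Gaussian matrices, independent of $H$. Order singular values as $\sigma_1\le\dots\le\sigma_N$, and put
$$s=\sqrt N\,\sigma_1,\qquad \kappa=\frac{\sigma_N}{\sigma_1},\qquad H(\lambda)=\frac{H+\sum_{i=1}^k\lambda_iG_i}{\sqrt{1+|\lambda|^2}}\quad(\lambda\in\mathbb R^k).$$

**Theorem 1.** *Assume (1), let $k=1$ and fix $\varepsilon\in(0,1/2)$. Let $I=I_N\subset[N^{-1/2+\varepsilon},\infty)$ be an interval with $T:=\int_I(1+\lambda^2)^{-1}d\lambda\ge N^{-1/2+\varepsilon}$. Put $a=\sqrt{\log(NT^2)}$. For every $y\in\mathbb R$,*
$$\mathbb P\left(\sup_{\lambda\in I}s(H(\lambda))\le a-1+\frac{\log\big(a\sqrt{e/(2\pi)}\big)+y}{a}\right)\longrightarrow\exp(-e^{-y}).$$
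*The same holds with the supremum replaced by $2N/\inf_{\lambda\in I}\kappa(H+\lambda G_1)$.*

**Theorem 2.** *Assume (1), and fix $\varepsilon\in(0,1/2)$ and $\Lambda\in(0,\infty]$. Let $1\le k=o(N^2)$ and $L=\log(N/\sqrt k)$. With $\lambda$ ranging over $N^{-1/2+\varepsilon}\le|\lambda|\le\Lambda$,*
$$\frac{\sup_\lambda s(H(\lambda))}{\sqrt{kL}}\to1,\qquad \frac{\sqrt{kL}}{N}\inf_\lambda\kappa(H(\lambda))\to2\qquad\text{in probability.}$$
*If $H$ is Gaussian, the lower restriction on $|\lambda|$ can be dropped.*

For a Gaussian matrix $X$, let $Q_N(r)=\mathbb P(s(X)>r)$ and $p_N=-Q_N'$. Their limits are Edelman's functions
$$Q(r)=e^{-r-r^2/2},\qquad p(r)=(1+r)Q(r).$$
Gaussian matrices $X,X'$ are *$\rho$-correlated* if $X'=\rho X+\sqrt{1-\rho^2}\,Y$ with $Y$ Gaussian and independent of $X$.

**Theorem 3.** *Let $X,X'$ be $\rho$-correlated with $|\rho|<1$, and put*
$$\delta=\frac{|\rho|}{N(1-\rho^2)},\qquad \mathcal C(r,r')=\mathbb P\big(s(X)>r,\ s(X')>r'\big)-Q_N(r)Q_N(r').$$

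*(i) For all $N\ge1$ and $r>0$,*
$$0\le\mathcal C(r,r)\le\delta^2e^{r^4\delta^2}\big(rp_N(r)\big)^2.$$

*(ii) If $r,r'>0$ are fixed, $N\to\infty$ and $\delta\to0$, then*
$$\mathcal C(r,r')=\big(\tfrac12+o(1)\big)\,\delta^2\,rp(r)\,r'p(r').$$

### 1.3 Outline of proofs

- **Decorrelation.** We read off the Hermite expansion of $\mathbf 1\{s>r\}$ from its expectation under a general population covariance. That expectation is a one-dimensional integral.
- **One direction.** We differentiate the law of the running maximum. At a high upcrossing, the recent past is lower and the distant past is nearly independent.
- **Many directions.** Theorem 3 gives a second moment bound for the volume of good parameters. Conversely, one very good parameter forces a large volume of good ones, which the first moment excludes.
- **Universality.** We give $H$ the singular vectors of a Gaussian matrix and compare the two models at all noise levels simultaneously.

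### 1.4 Notation and organization

We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and product. Left and right singular vectors are $u_j$ and $v_j$. Positive constants $c,C$ may depend on the fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$.

Section 2 gives two consequences. Section 3 proves Theorem 3. Sections 4 and 5 treat Gaussian $H$, and Section 6 treats general $H$. Appendix A states the quoted results, and Appendix B contains one deferred proof.

## 2. Applications to Smoothed Analysis

### 2.1 The cost of better conditioning

Take $k=\lfloor N^\gamma\rfloor$ with $0\le\gamma<2$. In the setting of Theorem 2, the best condition number is
$$(2+o(1))\frac{N^{1-\gamma/2}}{\sqrt{(1-\gamma/2)\log N}}.$$
To leading order, an arbitrarily small fixed budget $\Lambda$ is as good as an unlimited one. No choice of $k=o(N^2)$ gives a bounded condition number. These are existence statements, and we do not provide an efficient search for the optimal $\lambda$.

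### 2.2 Memory of the input and of the noise

Let $H$ be Gaussian, $k=1$ and $\lambda>0$. The pairs $(H(\lambda),H)$ and $(H(\lambda),G_1)$ have, respectively,
$$\delta=\frac{\sqrt{1+\lambda^2}}{N\lambda^2}\qquad\text{and}\qquad\delta=\frac{\lambda\sqrt{1+\lambda^2}}{N}.$$
Thus for $N^{-1/2}\ll\lambda\ll N^{1/2}$, the variable $s(H(\lambda))$ is asymptotically independent of each of $s(H)$ and $s(G_1)$. In particular, the comparison matrix in [Wan22, Theorem 1] must be understood as the one supplied by the coupling in its proof. It cannot be the noise matrix itself.

## 3. Decorrelation at the Hard Edge

### 3.1 One matrix

Let $X$ be Gaussian and $\xi\sim\mathcal N(0,1)$. The first lemma uses the classical translation of the Wishart density. See [Ede88, WG13] for related formulas.

**Lemma 3.1.** *For $\Sigma\succ0$ and $x\ge0$,*
$$\mathbb P\big(\sigma_1(X\Sigma^{1/2})^2>x\big)=e^{-x\operatorname{tr}\Sigma^{-1}/2}\ \mathbb E\det\big(I+x\xi^{-2}\Sigma^{-1}\big)^{-1/2}.\tag{2}$$
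*Given $\sigma_1(X)^2>x$, the variable $\|X\|^2-x$ is stochastically dominated by the squared norm of an $(N+1)\times N$ Gaussian matrix.*

*Proof.* Translate the Wishart matrix by $xI$. Up to a constant depending only on $N$, the probability is
$$(\det\Sigma)^{-N/2}e^{-x\operatorname{tr}\Sigma^{-1}/2}\int_{W\succ0}\det(W+xI)^{-1/2}e^{-\operatorname{tr}(\Sigma^{-1}W)/2}\,dW.$$
Insert $\det(W+xI)^{-1/2}\propto\int_{\mathbb R^N}e^{-v^\top(W+xI)v/2}dv$. The $W$-integral is then proportional to $\det(\Sigma^{-1}+vv^\top)^{-(N+1)/2}$. Substituting $v=\Sigma^{-1/2}y$ gives
$$c_N\,e^{-x\operatorname{tr}\Sigma^{-1}/2}\int e^{-xy^\top\Sigma^{-1}y/2}(1+|y|^2)^{-(N+1)/2}dy.$$
The last factor is proportional to the density of $g/|\xi|$, where $g$ is an independent standard Gaussian vector. Integrating over $g$, and fixing the constant at $x=0$, proves (2).

For $\Sigma=I$, the same computation identifies the conditional law of $X^\top X-xI$. It is a mixture of Wishart laws with $N+1$ degrees of freedom and covariances $(I+vv^\top)^{-1}\preceq I$. This proves the second claim. ∎

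For $r>0$ define
$$x=\frac{r^2}N,\qquad b=\frac{\xi^2}{\xi^2+x},\qquad w=e^{-r^2/2}b^{N/2},\qquad\alpha_j=jx+1-b^j.$$
Formula (2) and its derivative give
$$Q_N(r)=\mathbb Ew,\qquad p_N(r)=r\,\mathbb E\Big[w\Big(1+\frac1{\xi^2+x}\Big)\Big]=\frac Nr\,\mathbb E[w\alpha_1].\tag{3}$$

**Lemma 3.2.** *We have $Q(r)\le Q_N(r)\le e^{-r^2/2}$, and $p_N(r)\le CrQ_N(r)$ for $r\ge3$. Uniformly in $1\le r\le\log N$, both $Q_N(r)/Q(r)$ and $p_N(r)/p(r)$ tend to $1$.*

*Proof.* The first claim follows from $e^{-r^2/(2\xi^2)}\le b^{N/2}\le1$ and $\mathbb Ee^{-r^2/(2\xi^2)}=e^{-r}$.

The quantity $w/(\xi^2+x)$ is proportional to $b^{N/2}(1-b)$, which increases in $|\xi|$ while $\xi^2\le r^2/2$. For $r\ge3$, its expectation on $\{|\xi|\le1\}$ is therefore at most $C$ times that on $\{1\le|\xi|\le2\}$. On $\{|\xi|\ge1\}$ it is at most $w$. This proves the second claim.

For the last claim, the region $|\xi|\le N^{-1/8}$ contributes $O(e^{-cN^{1/4}})$ to (3) and to the limiting integrals. Elsewhere, $b^{N/2}\sim e^{-r^2/(2\xi^2)}$ and $\xi^2+x\sim\xi^2$ uniformly. Conclude using $r\,\mathbb E[\xi^{-2}e^{-r^2/(2\xi^2)}]=e^{-r}$. ∎

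### 3.2 Two matrices

For a partition $\mu$ with $m_j$ parts equal to $j$, put
$$z_\mu=\prod_j(2j)^{m_j}m_j!,\qquad \operatorname{tr}_\mu Z=\prod_i\operatorname{tr}Z^{\mu_i}.$$
The next lemma is proved in Appendix B. The bilinear form in it is the scalar product of zonal polynomial theory [Mac95, VII.2].

**Lemma 3.3.** *Let $f$ be a bounded measurable function of the singular values. Suppose that $F(Z)=\mathbb Ef(X(I+Z)^{1/2})$, for symmetric $Z$, has Taylor series $\sum_\mu\beta_\mu\operatorname{tr}_\mu Z/z_\mu$ at zero. Let $\tilde f,\tilde\beta$ be another such pair. For $\rho$-correlated $X,X'$,*
$$\mathbb Ef(X)\tilde f(X')=\sum_{n\ge0}K_n(f,\tilde f)\rho^{2n},$$
*where the $K_n$ are positive semidefinite bilinear forms satisfying*
$$K_n(f,\tilde f)=\sum_{\mu\vdash n}\frac{\beta_\mu\tilde\beta_\mu}{z_\mu}\quad(n\le N),\qquad K_n(f,f)\le\sum_{\mu\vdash n}\frac{\beta_\mu^2}{z_\mu}\quad(\text{all }n).$$

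*Proof of Theorem 3.* Take $f=\mathbf 1\{s>r\}$. By (2),
$$F(-Z)=\mathbb E\Big[w\exp\Big(-\sum_{j\ge1}\frac{\alpha_j}{2j}\operatorname{tr}Z^j\Big)\Big].$$
We may thus take $\beta_\mu=\pm\mathbb E[w\prod_i\alpha_{\mu_i}]$, with a sign depending only on $\mu$.

Define $w',\alpha_j'$ from $r'$ and an independent $\xi'$. Put $q=\rho^2$ and $(\alpha,\alpha')_q=\sum_jq^j\alpha_j\alpha'_j/(2j)$. The exponential formula gives
$$\mathcal K_{r,r'}(q):=\sum_{n\ge1}q^n\sum_{\mu\vdash n}\frac{\beta_\mu\tilde\beta_\mu}{z_\mu}=\mathbb E\big[ww'\big(e^{(\alpha,\alpha')_q}-1\big)\big].\tag{4}$$
By Lemma 3.3, $0\le\mathcal C(r,r)\le\mathcal K_{r,r}(q)$.

Note that $\sum_jjq^j=N^2\delta^2$. Since $\alpha_j^2\le2j^2x^2+2(1-b^j)^2$,
$$(\alpha,\alpha)_q\le r^4\delta^2+\log\Big(1+\frac{q(1-b)^2}{(1-q)(1-b^2q)}\Big)\le r^4\delta^2+\log\big(1+N^2\delta^2(1-b)^2\big).$$
Hence $e^{(\alpha,\alpha)_q}-1\le e^{r^4\delta^2}N^2\delta^2\alpha_1^2$. Cauchy–Schwarz, applied to $(\cdot,\cdot)_q$ and then to the exponential series, yields
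$$0\le e^{(\alpha,\alpha')_q}-1\le e^{(r^4+r'^4)\delta^2/2}N^2\delta^2\alpha_1\alpha_1'.\tag{5}$$
Together with (3) and (4), this proves (i).

For (ii), we may assume $\rho\neq0$. The hypotheses imply $N(1-q)\to\infty$. The coefficients of $q^n$ in $\mathcal C(r,r')$ and $\mathcal K_{r,r'}$ agree for $n\le N$. For every $n$, both are bounded in absolute value by the geometric mean of the coefficients of $\mathcal K_{r,r}$ and $\mathcal K_{r',r'}$.

At $q=e^{-1/N}$ we have $\delta\le1$. These two series are $O(1)$ there, by (5) and the bound $Nw\alpha_1\le r^2+2$. Therefore
$$|\mathcal C(r,r')-\mathcal K_{r,r'}(q)|\le Cq^{N+1}=o(\delta^2).$$

For fixed $\xi\ne0$, we have $0\le\alpha_j\le j\alpha_1$ and $\alpha_j=j\alpha_1(1+O(j/N))$. Also $\sum j^2q^j/\sum jq^j=o(N)$. It follows that, almost surely,
$$e^{(\alpha,\alpha')_q}-1\sim\tfrac12N^2\delta^2\alpha_1\alpha_1'.$$
Finally, $Nw\alpha_1$ converges boundedly to $r^2(1+\xi^{-2})e^{-r^2(1+\xi^{-2})/2}$, whose mean is $rp(r)$. Dominated convergence in (4), justified by (5), proves (ii). ∎

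## 4. One Noise Direction

Put
$$X_\theta=G_0\cos\theta+G_1\sin\theta,\qquad Y_\theta=\partial_\theta X_\theta,\qquad S(\theta)=s(X_\theta),\qquad M(\theta)=\max_{[0,\theta]}S.$$
The process $X_\theta$ is stationary, and for each $\theta$ the matrices $X_\theta,Y_\theta$ are independent and Gaussian.

**Proposition 4.1.** *Fix $\varepsilon\in(0,1/2)$ and let $N^{-1/2+\varepsilon}\le T\le\pi/2$. Choose $r=r_N>0$ such that $\nu:=\sqrt{N/(2\pi)}\,p(r)$ satisfies $\nu T\to\tau\in(0,\infty)$. Then $\mathbb P(M(T)\le r)\to e^{-\tau}$.*

### 4.1 A priori estimates

Let $R(X)=u_1v_1^\top$, which is the gradient of $\sigma_1$ almost everywhere. The function $S$ is Lipschitz and satisfies $S'(\theta)=\sqrt N\zeta_\theta$ almost everywhere, where
$$\zeta_\theta=\langle R(X_\theta),Y_\theta\rangle$$
is standard Gaussian and independent of $X_\theta$.

By Jensen's inequality for exponential moments, the average of $|\zeta_\theta|$ over a given interval exceeds $\log N$ with probability at most $2e^{-(\log N)^2/2}$. A union bound over intervals of length $N^{-5}$ shows that, w.o.p.,
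$$|S(\theta)-S(\theta')|\le\log N\,\big(\sqrt N|\theta-\theta'|+N^{-4}\big)\quad\text{for all }\theta,\theta'.\tag{6}$$

**Lemma 4.2.** *For $\rho$-correlated $X,X'$, w.o.p. and uniformly in $\rho$,*
$$|\langle R(X),R(X')\rangle|\le\frac{C\log^2N}{N(1-\rho^2)}.$$

*Proof.* Put $v=v_1(X)$, $v'=v_1(X')$, $X''=X'(I-vv^\top)$ and $\ell=\lceil\log^2N\rceil$. Let $\Pi$ project onto the first $\ell$ left singular vectors of $X''$. Since $\|\Pi X''\|=\sigma_\ell(X'')\le\sigma_\ell(X')$, the identity $X'v'=\langle v,v'\rangle X'v+X''v'$ gives
$$|\langle v,v'\rangle|\,|\Pi X'v|\le2\sigma_\ell(X').$$
The right side is at most $C\ell/\sqrt N$ w.o.p., by (A1).

Given $X$ and $X''$, the vector $X'v$ is Gaussian with covariance $(1-\rho^2)I$. By Anderson's inequality, $|\Pi X'v|^2\ge(1-\rho^2)\ell/2$ w.o.p. Thus $\langle v,v'\rangle^2\le C\ell/(N(1-\rho^2))$. The left vectors obey the same bound. ∎

In the setting of Proposition 4.1, abbreviate $Q=Q(r)$ and $\mathcal E=\{X:s(X)>r-1\}$. Then
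$$r\asymp\sqrt{\log N},\qquad Q\asymp(rT\sqrt N)^{-1},\qquad N^{-1}\le Q\le N^{-\varepsilon}.$$
Whenever $N(1-\rho^2)\ge r^{4/3}/2$, Theorem 3(i) and Lemmas 3.2 and 4.2 give
$$\mathbb P(X,X'\in\mathcal E)\le N^{o(1)}Q^2,\qquad\mathbb E\big[|\langle R(X),R(X')\rangle|;\,X,X'\in\mathcal E\big]\le\frac{N^{o(1)}Q^2}{N(1-\rho^2)}.\tag{7}$$

### 4.2 Proof of Proposition 4.1

We use a smoothed form of the classical Rice formula for records; see [AW09]. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a fixed integer $j$, put
$$\chi_j(y)=\chi\big(r^2(y-r)-j\big),\qquad f=-\chi_j',\qquad m_j(\theta)=\mathbb E\chi_j(M(\theta)).$$
Lemma 3.2 gives $\mathbb Ef(S(\theta))\sim p(r)$.

Let $\mathbb P_\theta$ be the probability measure with density proportional to $f(S(\theta))(\zeta_\theta)_+$. This density has polynomially bounded $L^2$ norm, so events of overwhelming probability remain so. Since $M'=(S')_+\mathbf 1\{S=M\}$ almost everywhere,
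$$-m_j'(\theta)=(1+o(1))\,\nu\,\mathbb P_\theta\big(S(\theta)=M(\theta)\big)\quad\text{for a.e. }\theta.\tag{8}$$
Write $(X,Y,\zeta)=(X_\theta,Y_\theta,\zeta_\theta)$ and $\theta_1=N^{-1/2+\varepsilon/2}$. All errors below are uniform in $\theta\in[0,T]$.

**Step 1: the recent past.** We claim that
$$\mathbb P_\theta\big(S(\theta-\varphi)\le S(\theta)\text{ for all }0\le\varphi\le\theta_1\big)\to1.\tag{9}$$
Work in the singular bases of $X$. Under $\mathbb P_\theta$, the entry $Y_{11}=\zeta$ has the Rayleigh law, and the other entries of $Y$ remain independent standard Gaussians. We may assume $r^{-1/6}\le\zeta\le r^{1/6}$.

Put $t=\sqrt N\tan\varphi$, so that $S(\theta-\varphi)\le s(X-tY/\sqrt N)$. Write the first row of $Y$ as $(\zeta,y)$. Test $X-tY/\sqrt N$ on a unit vector $(n_1,n')$ orthogonal to its rows $2,\dots,N$. Cauchy–Schwarz gives
$$S(\theta-\varphi)^2\le(S(\theta)-t\zeta)^2+t^2\xi_t^2,\qquad\xi_t=\langle y,n'/|n'|\rangle,$$
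where any unit vector replaces $n'/|n'|$ if $n'=0$. For each $t$, the variable $\xi_t$ is standard Gaussian, because $n'$ is independent of $y$. Since $S(\theta)=r+o(1)$,
$$0<t\le r^{2/3}\ \text{ and }\ \xi_t^2\le\frac{r^{5/6}}{2t}\quad\Longrightarrow\quad S(\theta-\varphi)\le S(\theta)-\frac{t\zeta}2.\tag{10}$$
There are three ranges of $t$.

- For $t\le N^{-2}$, the hypothesis of (10) holds simultaneously, as $\xi_t^2\le|y|^2\le2N$ w.o.p.
- On $[N^{-2},r^{2/3}]$, use a geometric grid of ratio $1+(\log N)^{-2}$. It has $O(r^6)$ points, and at each the hypothesis fails with probability at most $2e^{-r^{1/6}/4}$. By (6), $S$ changes by at most $2t/\log N\le t\zeta/2$ between a grid point $t$ and the next.
- For $t\ge r^{2/3}$ and $\varphi\le\theta_1$, use a grid in $\varphi$ of mesh $N^{-1/2}(\log N)^{-3}$. On $\{\zeta\le r^{1/6}\}$, the density of $\mathbb P_\theta$ is at most $N^{o(1)}Q^{-1}\mathbf 1_{\mathcal E}(X)$. By (7), the probability that $S>r-1$ at some grid point is at most $N^{\varepsilon/2+o(1)}Q\to0$. Then (6) gives $S\le r-1+o(1)$ throughout the range.

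This proves (9).

**Step 2: the distant past.** For $\theta\ge\theta_1$ and $i=j\pm1$, we claim that
$$\mathbb E_\theta\,\chi_i(M(\theta-\theta_1))=m_i(\theta-\theta_1)+o(1).\tag{11}$$
Let $\mathcal A$ be a grid in $[\theta_1,\theta]$ of mesh $N^{-1/2}(\log N)^{-3}$. Then $|\mathcal A|\le N^{o(1)}/Q$, and $N\sin^2\varphi\ge cN^\varepsilon$ on $\mathcal A$. By (6), under either measure we may replace $\chi_i(M(\theta-\theta_1))$ by
$$\Phi(X,Y)=\chi_i\Big(\max_{\varphi\in\mathcal A}s(X\cos\varphi-Y\sin\varphi)\Big).$$
Almost everywhere, with $\varphi$ a maximizing point,
$$(\nabla_X\Phi,\nabla_Y\Phi)=O(r^2\sqrt N)\,\mathbf 1_{\mathcal E}(X_{\theta-\varphi})\,(\cos\varphi,-\sin\varphi)\,R(X_{\theta-\varphi}),\tag{12}$$
where the first factor is a scalar. Put $F=f(s(X))$.

We first remove the weight $\zeta_+$. The equation $z\psi(z)-\psi'(z)=z_+-(2\pi)^{-1/2}$ has a bounded solution $\psi$. Gaussian integration by parts in $\zeta$, followed by (12) and (7), gives
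$$\big|\mathbb E\big[F(\zeta_+-(2\pi)^{-1/2})\Phi\big]\big|=\big|\mathbb E\big[F\psi(\zeta)\langle\nabla_Y\Phi,R(X)\rangle\big]\big|\le\sum_{\varphi\in\mathcal A}\frac{N^{o(1)}Q^2}{\sqrt N\sin\varphi}=o(Q).$$

Next we decouple $F$ from $\Phi$. Let $X^t=e^{-t}X+\sqrt{1-e^{-2t}}\,X''$ with a fresh Gaussian matrix $X''$, and let $\mathsf P_tF=\mathbb E[F(X^t)\mid X]$. Integration by parts for this Ornstein–Uhlenbeck semigroup gives
$$\frac d{dt}\mathbb E[\Phi\,\mathsf P_tF]=-e^{-t}\,\mathbb E\langle\nabla F(X^t),\nabla_X\Phi\rangle.$$
Here $\nabla F=\sqrt Nf'(s)R$, and the pair $(X^t,X_{\theta-\varphi})$ has correlation $e^{-t}\cos\varphi$. By (12) and (7), the derivative is at most $N^{1-\varepsilon+o(1)}Q$ in absolute value. Its integral up to $t_1=N^{-1+\varepsilon/2}$ is therefore $o(Q)$.

Finally, $F=\int f'(y)\mathbf 1\{s(X)>y\}\,dy$. The variance of $\mathsf P_{t_1}\mathbf 1\{s>y\}$ is $\mathcal C(y,y)$ at $\rho=e^{-2t_1}$. Theorem 3(i) and Minkowski's inequality give
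$$\|\mathsf P_{t_1}F-\mathbb EF\|_{L^2}\le N^{-\varepsilon/2+o(1)}Q.$$
Altogether, $\mathbb E[F\zeta_+\Phi]=\mathbb E[F\zeta_+]\,\mathbb E\Phi+o(Q)$. Since $\mathbb E[F\zeta_+]\asymp rQ$, this proves (11).

**Step 3: integration.** When $f(S(\theta))>0$, we have $\chi_{j-1}(y)\le\mathbf 1\{y\le S(\theta)\}\le\chi_{j+1}(y)$ for all $y$. Insert (9) and (11) into (8). Since $m_j(0)\to1$ and $\nu\theta_1\to0$,
$$1-\nu\int_0^\theta m_{j+1}-o(1)\le m_j(\theta)\le1-\nu\int_0^\theta m_{j-1}+o(1).$$
Thus $d_J(\theta)=\max_{|j|\le J}|m_j(\theta)-e^{-\nu\theta}|$ satisfies
$$d_J(\theta)\le o(1)+\nu\int_0^\theta d_{J+1}$$
for each fixed $J$. Iterating $n$ times gives $\limsup d_1(T)\le\tau^n/n!$, so $d_1(T)\to0$. The proposition follows from $m_{-1}(T)\le\mathbb P(M(T)\le r)\le m_0(T)$. ∎

## 5. Many Noise Directions

Put $X(\omega)=\sum_{i=0}^k\omega_iG_i$, and let $\mathfrak m$ be the uniform probability measure on the sphere $\mathbb S^k$. Throughout this section $1\le k=o(N^2)$. Thus $L\to\infty$ and $kL=o(N^2)$.

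**Proposition 5.1.** *Fix a small $\eta>0$.*

*(i) With probability at least $1-e^{-ckL}$ for large $N$, every $\omega\in\mathbb S^k$ satisfies*
$$s(X(\omega))\le(1+\eta)\sqrt{kL},\qquad\|X(\omega)\|\ge(2-\eta)\sqrt N.$$

*(ii) With probability tending to one, a given spherical cap of radius $\eta$ contains a point $\omega$ with*
$$s(X(\omega))>(1-\eta)\sqrt{kL},\qquad\|X(\omega)\|\le(2+\eta)\sqrt N.$$

### 5.1 Proof of the upper bound (i)

Each of the three events below fails with probability $O(e^{-kL})$.

*First event.* The $N^2\times(k+1)$ Gaussian matrix with columns $G_i$ has norm at most $2N$. Equivalently,
$$\|X(\omega)-X(\omega')\|_F\le2N|\omega-\omega'|.\tag{13}$$

*Second event.* Take an $e^{-2L}$-net with at most $e^{6kL}$ points. At each net point we require two properties:

- $\sqrt N\sigma_j\ge c_0j$ for all $\sqrt kL\le j\le N/2$. By (A1), this fails with probability at most $Ce^{-ckL^2}$.
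- The Frobenius distance to $\{\|\cdot\|\le(2-\eta)\sqrt N\}$ is at least $cN$. By the quarter-circle law and Gaussian concentration, this fails with probability at most $e^{-cN^2}$.

The second property and (13) give the claimed norm bound on the whole sphere.

Weyl's inequality gives $\sigma_{2j}(A+B)\ge\sigma_j(A)-\|B\|_F/\sqrt j$. For $j$ in the range above we have $j\ge Ne^{-L}$. So at every $\omega$,
$$\sqrt N\sigma_{2j}(X(\omega))\ge c_0j-2N^{3/2}e^{-2L}j^{-1/2}\ge c_0j/2.$$
Consequently,
$$s(X(\omega))\ge\sqrt k\quad\Longrightarrow\quad\sum_j\sigma_j(X(\omega))^{-1}\le CL\sqrt N.\tag{14}$$

*Third event.* Fix $\omega$ and a singular value decomposition $X(\omega)=U\Sigma V^\top$. For a unit vector $e\perp\omega$, put
$$n(e)=\|\Sigma^{-1/2}U^\top X(e)V\Sigma^{-1/2}\|.$$
A Neumann series shows that, for $t\ge0$,
$$\sigma_1(X(\omega+te))\ge(1-t\,n(e))\,\sigma_1(X(\omega)).\tag{15}$$
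Let $\bar n$ be the average of $n(e)$ over $e$. Given $X(\omega)$, it is a function of $k$ independent Gaussian matrices, with Lipschitz constant $1/(\sigma_1\sqrt k)$. By (A3) and Gaussian concentration,
$$\bar n\le2\Big(\sigma_1^{-1}\sum_j\sigma_j^{-1}\Big)^{1/2}+\frac{5\sqrt{\log N}}{\sigma_1}$$
except with probability $N^{-12k}$. We require this on an $N^{-3}$-net with at most $N^{8k}$ points. At net points where $s\ge\sqrt k$, the bounds (14) and $\log N\le2L\sqrt k$ give $\bar n^2\le CLe^L$.

Suppose all three events hold and $\sup s(X(\omega))>(1+\eta)\sqrt{kL}$. By (13), some point $\omega$ of the fine net has $s\ge(1+\eta)\sqrt{kL}-o(1)$. At least half the directions $e$ at this point have $n(e)\le2\bar n$.

Apply (15) in these directions for $t\le t_0=c\eta(Le^L)^{-1/2}$, and normalize $\omega+te$. This gives
$$\mathfrak m\big\{\omega':s(X(\omega'))>(1+\eta/2)\sqrt{kL}\big\}\ge\tfrac12(ct_0)^k=e^{-(1+o(1))kL/2}.$$
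By Lemma 3.2, the expectation of the left side is at most $e^{-(1+\eta)kL/2}$. Markov's inequality completes the proof. ∎

### 5.2 Proof of the lower bound (ii)

Let $r=(1-\eta)\sqrt{kL}$, and let $\mathcal S\subset\mathbb S^k$ be the set of points satisfying both inequalities in (ii). Since $r^2/N=o(N)$, the last claim of Lemma 3.1 gives
$$\mathbb P(\omega\in\mathcal S)=(1-o(1))Q_N(r).$$
For two points $\omega,\omega'$, put
$$\Delta=-\log\big(1-\langle\omega,\omega'\rangle^2\big),\qquad\Psi=\mathbb P(\omega,\omega'\in\mathcal S)/Q_N(r)^2.$$
Theorem 3(i) and Lemma 3.2 give $\Psi\le\exp(Cr^4\delta^2)$, where $\delta^2\le N^{-2}\Delta e^{2\Delta}$. Also $\Psi\le1/Q(r)$. With $\epsilon_N=CL^2e^{-\eta L}\to0$, we obtain
$$\Psi\le e^{\epsilon_Nk\Delta}+e^{r^2/2+r}\,\mathbf 1\{\Delta>(1-\eta/2)L\}.$$
Suppose a random pair of points satisfies $\mathbb P(\Delta>A+u)\le e^{-ku/2}$ for all $u\ge0$, with $A$ fixed. Since $r^2\le(1-\eta)kL$, averaging over the pair gives
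$$\mathbb E\Psi\le\frac{e^{\epsilon_NkA}}{1-2\epsilon_N}+e^{-\eta kL/4+r+kA/2}=(1+o(1))e^{\epsilon_NkA}.\tag{16}$$

For independent uniform points, $e^{-\Delta}$ has law $\mathrm{Beta}(k/2,1/2)$, which stochastically dominates $\mathrm{Beta}(k/2,1)$. So (16) holds with $A=0$. Chebyshev's inequality gives $\mathfrak m(\mathcal S)/Q_N(r)\to1$ in probability.

It remains to localize. Let $B_\omega$ be the cap of radius $\eta/2$ about $\omega$, and put
$$g(\omega)=\frac{\mathfrak m(\mathcal S\cap B_\omega)}{\mathfrak m(B_\omega)\,Q_N(r)}.$$
As $\mathfrak m(B_\omega)\ge(c\eta)^k$, the bound (16) applies to independent uniform points of $B_\omega$ with $A=2\log(1/(c\eta))$. Hence $\mathbb Eg(\omega)\to1$ and $\mathbb Eg(\omega)^2\le e^{o(1)k}$.

By passing to subsequences, it suffices to treat two cases. If $k$ is bounded, then $g(\omega)\to1$ in $L^2$, which proves the claim.

If $k\to\infty$, then with probability tending to one,
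$$\mathfrak m\{g>0\}\ge\frac{(\int g\,d\mathfrak m)^2}{\int g^2d\mathfrak m}\ge e^{-o(k)}.$$
By concentration on the sphere, the $\eta/2$-neighborhood of $\{g>0\}$ then has measure $1-o(1)$. So does the $\eta$-neighborhood of $\mathcal S$, which contains it. The law of $\mathcal S$ is rotation invariant, so any given point lies in this neighborhood with probability tending to one. ∎

## 6. Universality

### 6.1 A decomposition of the input

Fix a small $\eta>0$. Condition on the singular values of $H$, assumed to satisfy the rigidity estimate (A2). Write $G_0=U\operatorname{diag}(\sigma_j(G_0))V^\top$ and put
$$\tilde H=U\operatorname{diag}(\sigma_j(H))V^\top.$$
By orthogonal invariance of $G_1,\dots,G_k$, replacing $H$ by $\tilde H$ preserves the joint law of the singular values of all the $H(\lambda)$.

Call $j$ an *edge index* if $N+1-j\le N^{1-9\eta}$. Define
$$D=\sum_{j\text{ not edge}}\big(\sigma_j(H)-\sigma_j(G_0)\big)u_jv_j^\top,\qquad E=\sum_{j\text{ edge}}\Big(\frac{\sigma_j(H)}{\sigma_j(G_0)}-1\Big)u_ju_j^\top,$$
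using the singular vectors of $G_0$. If $G_0$ violates (A2), set $D=E=0$. Then w.o.p.
$$\tilde H=(I+E)(G_0+D)=G_0+D+EG_0,$$
and (A2) gives the deterministic bounds
$$\sqrt N\|D\|\le2N^{4\eta},\qquad\|E\|\le N^{-1/2},\qquad N\|E\|_F^2+\|EG_0\|_F^2\le CN^{-\eta}.\tag{17}$$

Let $\omega_\lambda=(1,\lambda)/\sqrt{1+|\lambda|^2}$. Form $X^*(\omega)$ in the same way as $X(\omega)$, but from $G_0$ and $(I+E)^{-1}G_1,\dots,(I+E)^{-1}G_k$. Then w.o.p., for all $\lambda$,
$$\tilde H(\lambda)=(I+E)\big(X^*(\omega)+\omega_0D\big),\qquad\omega=\omega_\lambda.\tag{18}$$
The factor $I+E$ multiplies each singular value by $1+O(N^{-1/2})$.

Given $G_0$, the $kN$ modified columns are independent Gaussians with covariance $(I+E)^{-2}$. So the relative entropy of the modified family with respect to the original one satisfies
$$\mathrm{KL}(X^*\,\|\,X)\le CkN^{-\eta}.\tag{19}$$

### 6.2 Removing the additive error

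**Lemma 6.1.** *Let $\eta=\varepsilon/100$ and $k\le N^{\eta/2}$. Then w.o.p., simultaneously for all $\omega\in\mathbb S^k$ with $N(1-\omega_0^2)\ge N^\varepsilon$,*
$$|s(X(\omega)+\omega_0D)-s(X(\omega))|\le CN^{-\eta}.$$

*Proof.* By (13) and an $N^{-3}$-net, it suffices to treat one $\omega$ with failure probability at most $e^{-cN^{2\eta}}$. Write $X=X(\omega)$, and from now on let $u_i,v_i$ be its singular vectors. Put $m=\lfloor N^{30\eta}\rfloor$ and $\ell=\lfloor N^{9\eta}\rfloor$. By (A1) at the indices $\lceil N^\eta\rceil$, $\ell$ and $m$, we may assume
$$s(X)\le CN^\eta,\qquad\sqrt N\sigma_\ell(X)\ge c\ell,\qquad\sqrt N\sigma_m(X)\le Cm.$$

Condition on $X$. Then $G_0=\omega_0X+\sqrt{1-\omega_0^2}\,Y$ with $Y$ Gaussian. Let $X^\circ$ be obtained from $X$ by setting its first $m$ singular values to zero, and let $\mathbb P^\circ$ be the law of $\omega_0X^\circ+\sqrt{1-\omega_0^2}\,Y$. The density of the true conditional law with respect to $\mathbb P^\circ$ has second moment
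$$\exp\Big(\frac{\omega_0^2\|X-X^\circ\|_F^2}{1-\omega_0^2}\Big)\le\exp(Cm^3N^{-\varepsilon})\le e.$$

The law $\mathbb P^\circ$ is invariant under left multiplication by orthogonal transformations of $\operatorname{span}(u_1,\dots,u_m)$. As a function of $G_0$, the matrix $D$ satisfies $D(OG_0)=OD(G_0)$. So under $\mathbb P^\circ$, the projection of $Dv_j$ onto this span is rotation invariant.

A coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $N^{-14\eta}$ in absolute value with probability at most $e^{-cN^{2\eta}}$. We transfer this bound by Cauchy–Schwarz. Outside an event of the allowed probability,
$$\sqrt N\,|u_i^\top Dv_j|\le2N^{-10\eta}\qquad(i,j\le\ell).\tag{20}$$

For $0\le t\le1$, let $u,v$ be a singular pair for $\sigma_1(X+t\omega_0D)$. Both $|Xv|$ and $|X^\top u|$ are at most $\sigma_1(X)+2\|D\|\le CN^{-1/2+4\eta}$. Hence the components of $u$ and $v$ outside the first $\ell$ singular directions of $X$ have norm at most $CN^{-5\eta}$. By (17) and (20),
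$$\sqrt N\,|u^\top Dv|\le2\ell N^{-10\eta}+CN^{4\eta-5\eta}\le CN^{-\eta}.$$
This bounds $|\frac d{dt}s(X+t\omega_0D)|$ for almost every $t$. Integrating in $t$ proves the lemma. ∎

### 6.3 Proofs of Theorems 1 and 2

**The case $k\le N^{\varepsilon/200}$.** Take $\eta=\varepsilon/100$. By (19) and Pinsker's inequality, the families $X^*$ and $X$ are at total variation distance $o(1)$. Combine (18), Lemma 6.1 and Proposition 5.1(i). We obtain a coupling such that, with probability tending to one, for all $|\lambda|\ge N^{-1/2+\varepsilon}$,
$$s(H(\lambda))=s(X(\omega_\lambda))+O(N^{-\eta}),\qquad\|H(\lambda)\|=\big(1+O(N^{-1/2})\big)\|X(\omega_\lambda)\|.\tag{21}$$

For Theorem 1, put $\theta=\arctan\lambda$, which maps $I$ to an interval of length $T\le\pi/2$. Let $r$ be the threshold in the theorem. Then
$$\nu T=\sqrt{\frac e{2\pi}}\,(1+r)\exp\Big(\frac{a^2-(1+r)^2}2\Big)\longrightarrow e^{-y}.$$
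Proposition 4.1, stationarity and (21) prove the first assertion. By (A2), (13) and a net, $\|X_\theta\|=2\sqrt N+O(1)$ for all $\theta$, w.o.p. Thus $2N/\kappa(H(\lambda))=(1+O(N^{-1/2}))s(H(\lambda))$ uniformly on $I$, which proves the second assertion.

For Theorem 2, put $\Lambda'=\min(\Lambda,1)$. The set $\{\omega_\lambda:\Lambda'/3\le|\lambda|\le\Lambda'\}$ contains a cap whose radius depends only on $\Lambda'$. Proposition 5.1 and (21) give both limits.

**The case $k>N^{\varepsilon/200}$.** Use Section 6.1 with $\eta=\varepsilon/2000$. Now $\sqrt N\|D\|=o(\sqrt k)$ and $\|D\|=o(1)$, so $D$ is negligible for both $s$ and the norm.

Let $\mathcal B$ be the failure event in Proposition 5.1(i). The entropy inequality and (19) give
$$\mathbb P(X^*\in\mathcal B)\le\frac{\mathrm{KL}(X^*\,\|\,X)+\log2}{-\log\mathbb P(X\in\mathcal B)}\le\frac{CkN^{-\eta}+1}{ckL}\longrightarrow0.$$
With (18), this bounds $\sup s$ from above and $\inf\kappa$ from below.

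For the reverse bounds, fix $\lambda_1=\Lambda'/2$ and write, w.o.p.,
$$\tilde H+\lambda_1G_1-D=G_0+\lambda_1\big(G_1+EG_0/\lambda_1\big).$$
By (17), the shift of $G_1$ costs relative entropy $O(N^{-\eta})$. After division by $\sqrt{1+\lambda_1^2}$, this matrix is therefore within total variation distance $o(1)$ of a Gaussian matrix. It is also independent of $G_2,\dots,G_k$.

Apply Proposition 5.1(ii) to these $k$ matrices, with a small cap about the first coordinate vector. Replacing $k$ by $k-1$ changes $kL$ by a factor $1+o(1)$. We obtain a parameter with $\Lambda'/2\le|\lambda|\le\Lambda'$ that attains the required bounds.

Finally, for Gaussian $H$, Proposition 5.1(i) applies directly to every $\lambda$, so no lower restriction on $|\lambda|$ is needed. ∎

## Appendix A. Auxiliary Results

**(A1) Small singular values** [Sza90, Sza91]. There are absolute constants $c_0,C_0,c,C>0$ such that, for Gaussian $X$ and $1\le j\le N/2$,
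$$\mathbb P\big(c_0j\le\sqrt N\sigma_j(X)\le C_0j\big)\ge1-Ce^{-cj^2}.$$

**(A2) Rigidity** ([AEK14]; see also [Wan22, Lemma 3.1]). Assume (1), and define $\gamma_j\in[0,2]$ by $\pi^{-1}\int_0^{\gamma_j}\sqrt{4-x^2}\,dx=j/N$. For every $\eta>0$, w.o.p.,
$$|N^{-1/2}\sigma_j(H)-\gamma_j|\le N^{-2/3+\eta}(N+1-j)^{-1/3}\qquad(1\le j\le N).$$

**(A3) The Chevet–Gordon inequality** [Gor85]. For deterministic $A$ and Gaussian $X$, we have $\mathbb E\|AXA\|\le2\|A\|\|A\|_F$.

We also use Gaussian and spherical concentration, and two elementary facts for $0<t\le1$. Every subset of $\mathbb S^k$ has a $t$-net of at most $(3/t)^{k+1}$ points, and a cap of radius $t$ has measure at least $(ct)^k$.

## Appendix B. Proof of Lemma 3.3

Let $T_m$ be the $m$-th derivative at zero of $\hat f(A)=\mathbb Ef(X+A)$, and define $\tilde T_m$ from $\tilde f$. Mehler's formula reads
$$\mathbb Ef(X)\tilde f(X')=\sum_m\frac{\rho^m}{m!}\langle T_m,\tilde T_m\rangle.$$
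Odd terms vanish, so $K_n=\langle T_{2n},\tilde T_{2n}\rangle/(2n)!$.

For a pairing $\pi$ of $\{1,\dots,2n\}$, let $e_\pi\in(\mathbb R^N)^{\otimes2n}$ be the corresponding product of Kronecker deltas. These tensors span the $O(N)$-invariant tensors, by the first fundamental theorem of invariant theory. Grouping row and column indices separately, we can therefore write
$$T_{2n}=\sum_{\pi,\pi'}A_{\pi\pi'}\,e_\pi\otimes e_{\pi'}.$$

Call a matrix indexed by pairings *invariant* if it is unchanged by the simultaneous action of $S_{2n}$ on both indices. The orbit of $(\pi,\pi')$ is determined by the partition $\mu\vdash n$ of half-lengths of the cycles of $\pi\cup\pi'$. For a given $\pi$, there are $2^nn!/z_\mu$ pairings $\pi'$ of type $\mu$ [Mac95, VII.2]. Invariant matrices are symmetric and form an algebra, so they commute.

Since $T_{2n}$ is symmetric, we may average and assume that $A$ is invariant. Let $\Gamma_{\pi\pi'}=\langle e_\pi,e_{\pi'}\rangle$, and let $B=\Gamma A$ take the value $B_\mu$ on the orbit $\mu$. Then
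$$K_n(f,\tilde f)=\frac{\operatorname{tr}(B\tilde B)}{(2n)!}=\sum_{\mu\vdash n}\frac{B_\mu\tilde B_\mu}{z_\mu}.\tag{22}$$

For $Z\succeq0$ we have $F(Z)=\mathbb E\hat f(YZ^{1/2})$ with $Y$ Gaussian. Let $\pi_0=\{\{1,2\},\{3,4\},\dots\}$. By Wick's formula, the degree $n$ part of $F$ is
$$\frac1{2^nn!}\langle T_{2n},e_{\pi_0}\otimes Z^{\otimes n}\rangle=\sum_{\mu\vdash n}\frac{B_\mu}{z_\mu}\operatorname{tr}_\mu Z.$$
This polynomial identity extends to all symmetric $Z$. For $n\le N$, the polynomials $\operatorname{tr}_\mu Z$ are linearly independent. Hence $B_\mu=\beta_\mu$, and (22) gives the stated equality.

For general $n$, regard $\beta$ as an invariant matrix and put
$$\Theta=\sum_{\pi'}(\beta-B)_{\pi_0\pi'}\,e_{\pi'}.$$
This tensor is fixed by the stabilizer of $\pi_0$, so it lies in $\mathrm{Sym}^n(\mathrm{Sym}^2\mathbb R^N)$. It is orthogonal to every $Z^{\otimes n}$ with $Z$ symmetric, and these tensors span that space. Thus $\Theta=0$, and invariance gives $(\beta-B)\Gamma=0$. Therefore
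$$\operatorname{tr}\big((\beta-B)B\big)=\operatorname{tr}\big((\beta-B)\Gamma A\big)=0.$$
It follows that $\operatorname{tr}B^2\le\operatorname{tr}\beta^2$, which by (22) is the stated inequality. ∎
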